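\documentclass[letterpaper,10pt,conference]{ieeeconf}
\IEEEoverridecommandlockouts
\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\reals}{\mathbb R}
\newcommand{\bu}{\beta^{\mathrm u}}
\newcommand{\ba}{\beta^{\mathrm a}}
\newcommand{\push}{\operatorname{push}}

\title{\LARGE\bf Weighted Difference Value Iteration on Rational Ergodic MDPs:\\
The Convergence Rates Are Exactly the\\ Right-Computable Numbers in $[0,1)$}
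\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Markov decision process (MDP) with discount factor $\alpha$ that satisfies a Doeblin-type ergodicity assumption, a weighted difference of two successive value iterates has error $O((\alpha\beta)^k)$, where $\beta<1$ is an ergodicity coefficient. We ask which number takes the place of $\beta$ when this bound is made sharp. For finite MDPs with rational data, we prove that the sharp rates are exactly the right-computable numbers in $[0,\beta]$, that is, the limits of computable nonincreasing sequences of rationals. This holds both for the best rate that is uniform over initial estimates and for the worst-case asymptotic rate. In particular, there is a two-action MDP with positive transition probabilities whose rate is not a computable number. No algorithm approximates either rate with a guaranteed error below $\beta/2$, the error of the trivial guess. The examples for the asymptotic rate have tied optimal actions, which is unavoidable. For the uniform rate, uncomputability persists when the optimal policy is unique and mixes in one step. The results carry over to Q-functions and relative value iteration. When the number of actions is unrestricted, finite termination is undecidable already for five states.
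\end{abstract}

\section{Introduction}
When decisions are frequent, the discount factor $\alpha$ of a Markov decision process (MDP) is close to one, and the $O(\alpha^k)$ error of value iteration (VI) decays slowly. In an ergodic system most of this error is a constant shift, which is cheap to remove. Relative value iteration (RVI) removes it by subtracting the value of a reference state. Chow and Qin \cite{CQ} remove it with a weighted difference of two successive iterates, and bound what remains by $O((\alpha\beta)^k)$. They stress that their coefficient $\beta<1$ is available before the MDP is solved, and they relate it to the mixing time of the optimal policy.

The coefficient $\beta$ is only an upper bound. As $\alpha\to1$, the speed of these methods is decided by the smallest number that can replace it. One might expect this number to be an eigenvalue, a joint spectral radius, or some other quantity that can be evaluated from the model. This paper determines which numbers occur, and the answer rules out every description of that kind.

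Our contributions are as follows. They concern finite MDPs with rational data under the ergodicity assumption of \cite{CQ}, and two sharp rates, one uniform over initial estimates and one asymptotic.
\begin{itemize}
\item The possible values of either rate are exactly the right-computable numbers in $[0,\beta]$. Each such number in $(0,\beta)$ is the rate of a two-action replacement problem, and is attained from the usual initial estimate $V_0=0$ and from all nearby ones.
\item Neither rate can be approximated better than trivially. We construct a one-parameter family of MDPs of fixed size in which the scheme jumps, at an uncomputable parameter value, from finite termination to any prescribed rational rate in $(0,\beta)$.
\item The uniform rate stays uncomputable when the optimal policy is unique and mixes in one step. (The asymptotic rate is an eigenvalue modulus whenever the optimal policy is unique.) With many actions, five states suffice for undecidability and twelve for an uncomputable rate.
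\end{itemize}

\subsection{Related Literature}
RVI goes back to \cite{White,MacQueen}. If the optimal policy is unique, its asymptotic rate is $\alpha$ times the subdominant eigenvalue modulus of that policy \cite{Morton,MW}; see \cite{DDVI} for a recent version. Schweitzer and Federgruen \cite{SF} allowed ties. They proved that undiscounted VI converges geometrically whenever it converges, and gave upper bounds on the rate. More recent bounds use the connectivity of the optimal policy \cite{MOP} or a switching-system viewpoint \cite{Lee}. On the side of complexity, finite-horizon VI with a binary horizon is EXPTIME-complete \cite{Balaji}, and several cases of exact reachability for Bellman operators are decidable \cite{VW}.

The closest negative results concern other dynamical systems. They differ from ours as follows.
\begin{itemize}
\item Whether a joint spectral radius is at most one is undecidable \cite{BT}. That quantity is nevertheless continuous and computable to any accuracy \cite{Jungers}. The rate of VI has neither property.
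\item Stability and mortality are undecidable for piecewise affine and saturated linear systems \cite{BBKPT,BBKT}, by reduction from a theorem of Hooper \cite{Hooper}. Our five-state result adapts this approach to Bellman operators, which are monotone, convex and here always convergent. Prescribing the exact rate needs a further construction.
\item The form of our main theorem, and the plan of enforcing a frequency by an embedded computation, come from the characterization of the entropies of multidimensional subshifts by Hochman and Meyerovitch \cite{HM}.
\end{itemize}
The other tools that we borrow are credited where they are used.

\subsection{Paper Organization}
Section~\ref{sec:setup} defines the scheme and its two rates. Section~\ref{sec:main} states the main theorems. Section~\ref{sec:mix} compares the rates with the $\epsilon$-mixing time, Section~\ref{sec:Q} treats Q-functions and RVI, and Section~\ref{sec:small} treats small state spaces. Section~\ref{sec:conc} concludes. The main construction is in the appendix.

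\section{Problem Setup}\label{sec:setup}
An MDP $(\cS,\cA,R,P,\alpha)$ has finite state and action sets with $|\cS|\ge2$, rewards $R_a(x,y)\ge0$, transition probabilities $P_a(x,y)$ and a discount factor $\alpha\in(0,1)$. It is \emph{rational} if all these numbers are. The value function $V^\star$ is the fixed point of
\[
T[V](x)=\max_{a\in\cA}\sum_{y\in\cS}P_a(x,y)\big(R_a(x,y)+\alpha V(y)\big),
\]
and $Q^\star(x,a)$ denotes the sum on the right at $V=V^\star$. The \emph{gap} of an action is $\Delta_a(x)=V^\star(x)-Q^\star(x,a)\ge0$, and actions with zero gap are \emph{optimal}. We write $\|V\|_d=\max V-\min V$ and $t^+=\max\{t,0\}$. Maxima, minima and positive parts of several vectors are taken coordinatewise.

Throughout, fix rationals $\alpha,\rho\in(0,1)$ and an integer $D\ge1$, and put
\[
\beta=(1-\rho)^{1/D}.
\]
Every MDP below satisfies the ergodicity condition used in \cite{CQ}.
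\begin{assumption}\label{as:erg}
There is a state $y_0$ such that
$[P_{\mu_0}\cdots P_{\mu_{D-1}}](x,y_0)\ge\rho$
for all $x\in\cS$ and all decision rules $\mu_0,\dots,\mu_{D-1}:\cS\to\cA$.
\end{assumption}

A \emph{replacement model} has two actions. Action \emph{keep} follows a stochastic matrix, and action \emph{replace} draws the next state from a distribution $\nu$ that does not depend on the current state. An MDP is \emph{positive} if all its transition probabilities are positive.

\begin{quote}{\bf Weighted Difference Scheme} \cite{CQ} --- From an initial estimate $V_0$, output for $k\ge0$
\[
V_{k+1}=\frac{T^{k+1}[V_0]-\alpha T^k[V_0]}{1-\alpha}.
\]
\end{quote}

\begin{definition}\label{def:rates}
The \emph{uniform rate} $\bu$ is the infimum of all $b>0$ for which there is a constant $C$ with
\[
\|V_k-V^\star\|_\infty\le C(\alpha b)^k\|V_0-V^\star\|_d\quad\forall V_0,\ \forall k\ge1 .
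\]
The \emph{asymptotic rate} is
\[
\ba=\frac1\alpha\,\sup_{V_0}\,\limsup_{k\to\infty}\|V_k-V^\star\|_\infty^{1/k}.
\]
The scheme \emph{terminates finitely} if there is a $K$ such that $V_k=V^\star$ for all $V_0$ and all $k\ge K$.
\end{definition}

A real number $b$ is \emph{right-computable} if some algorithm lists exactly the rationals $q>b$. Equivalently, $b$ is the limit of a computable nonincreasing sequence of rationals. \emph{Left-computable} is defined symmetrically. A number with both properties is \emph{computable}. There are numbers with just one of them \cite{Specker}.

\section{Exact Convergence Rates of the Weighted Difference Approximation}\label{sec:main}
We first express the two rates through homogeneous maps. Put
\[
e_k=T^k[V_0]-V^\star,\qquad u_k=\alpha^{-k}e_k,\qquad \delta_k=\|u_k\|_d .
\]
Subtracting the Bellman equation gives
\begin{equation}\label{eq:err}
e_{k+1}(x)=\max_a\{\alpha P_ae_k(x)-\Delta_a(x)\}.
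\end{equation}
Hence $P_{\mu^\star}u_k\le u_{k+1}\le P_{\mu_k}u_k$, where $\mu^\star$ is optimal and $\mu_k$ attains the maximum. So $u_{k+1}$ takes values in $[\min u_k,\max u_k]$, and $\delta_k$ is nonincreasing. By Assumption~\ref{as:erg}, $u_{k+D}-\rho u_k(y_0)$ takes values in $(1-\rho)[\min u_k,\max u_k]$, so $\delta_{k+D}\le(1-\rho)\delta_k$.

The normalized error of the scheme is
\[
\varepsilon_k:=(1-\alpha)\alpha^{-k}\|V_k-V^\star\|_\infty=\|u_k-u_{k-1}\|_\infty .
\]
Since $\rho\delta_k\le\delta_k-\delta_{k+D}\le\|u_{k+D}-u_k\|_d$, we obtain
\begin{equation}\label{eq:equiv}
\varepsilon_{k+1}\le\delta_k\le\frac2\rho\sum_{j=1}^D\varepsilon_{k+j}.
\end{equation}
Both rates are therefore unchanged if $\|V_k-V^\star\|_\infty$ is replaced by $\|e_k\|_d$ in Definition~\ref{def:rates}. In particular $\ba\le\bu\le\beta$, which recovers the rate in \cite{CQ}.

Call a map $F:\reals^n\to\reals^n$ \emph{piecewise linear} if it is given by a formula in the coordinates that uses sums, scalar multiples and maxima, with no constant terms. Such a map is Lipschitz and positively homogeneous. It is \emph{rational} if the scalars are. The numbers $m_k=\max_{\|z\|_\infty\le1}\|F^k(z)\|_\infty$ are submultiplicative, so we may define
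\[
\omega(F)=\lim_k m_k^{1/k}=\inf_k m_k^{1/k}.
\]
The following facts are standard.

\begin{lemma}\label{lem:omega}
For piecewise linear $F$,
\[
\omega(F)=\sup_z\limsup_k\|F^k(z)\|_\infty^{1/k}.
\]
If $F$ is rational, then $\omega(F)$ is right-computable.
\end{lemma}
\begin{proof}
The supremum is clearly at most $\omega(F)$. Let $b$ exceed it. Every unit vector $z$ has a $k\ge1$ with $\|F^k(z)\|_\infty<b^k$. This is an open condition, so by compactness $k$ can be kept below a fixed $K$. Cutting an orbit into such segments and a remainder shorter than $K$ gives $m_k\le Cb^k$. Thus $\omega(F)\le b$.

A positive rational $q$ exceeds $\omega(F)$ exactly when $m_k<q^k$ for some $k$. For rational $F$, each such inequality is decided by finitely many linear programs.
\end{proof}

Let $H[u](x)=\max_aP_au(x)$, and define $H^\star$ in the same way using only the actions that are optimal at $x$. Both operators commute with adding constants. They therefore induce piecewise linear maps $G$ and $G^\star$ on the relative values
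\[
z=\big(u(x)-u(y_0)\big)_{x\ne y_0},\qquad \|z\|_\infty\le\|u\|_d\le2\|z\|_\infty .
\]
The reduction to optimal actions in the next statement is classical \cite{SF}.

\begin{proposition}\label{prop:rates}
Under Assumption~\ref{as:erg},
\[
\ba=\omega(G^\star),\qquad \bu=\max\{\omega(G),\omega(G^\star)\}.
\]
\end{proposition}
\begin{proof}
Let $\overline\Delta$ be the largest gap and $\underline\Delta$ the least positive gap ($\underline\Delta=1$ if there is none). If $\|e_k\|_d\le\underline\Delta$, an optimal action attains the maximum in \eqref{eq:err}, so $e_{k+1}=\alpha H^\star[e_k]$. Every orbit enters this region and stays there, and every vector can be scaled into it. By Lemma~\ref{lem:omega}, $\ba=\omega(G^\star)$.

Equation \eqref{eq:err} also gives
\begin{equation}\label{eq:far}
\|e_m-\alpha^mH^m[e_0]\|_\infty\le m\overline\Delta .
\end{equation}
Taking $e_0=tu$ with $t\to\infty$ shows that $\bu\ge\omega(G)$.

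Now let $\max\{\omega(G),\omega(G^\star)\}<b<1$. Choose $m$ such that both $H^m$ and $(H^\star)^m$ multiply $\|\cdot\|_d$ by at most $b^m/2$. Then
$\|e_{k+m}\|_d\le(\alpha b)^m\|e_k\|_d$
if $\|e_k\|_d\le\underline\Delta$. By \eqref{eq:far}, the same holds if $\|e_k\|_d\ge4m\overline\Delta/(\alpha b)^m$. Cut the orbit into blocks of length $m$. Each block multiplies $\|e_k\|_d$ by at most $\alpha^m$, so the number of blocks that start between the two thresholds is bounded independently of $V_0$. These blocks cost only a constant factor. Hence $\bu\le b$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:char}
Consider the rational MDPs with discount factor $\alpha$ that satisfy Assumption~\ref{as:erg}.
\begin{enumerate}
\item[(a)] For each of them, $\ba$ and $\bu$ are right-computable numbers in $[0,\beta]$.
\item[(b)] For every right-computable $b\in[0,\beta]$, one of them has $\ba=\bu=b$.
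\item[(c)] If $0<b<\beta$, the MDP in (b) can be taken to be a positive replacement model in which all actions are optimal and
\begin{equation}\label{eq:limit}
\lim_{k\to\infty}\|V_k-V^\star\|_\infty^{1/k}=\alpha b\quad\text{if }\|V_0\|_d<\tfrac12 .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from \eqref{eq:equiv}, Lemma~\ref{lem:omega} and Proposition~\ref{prop:rates}. Parts (b) and (c) are proved in the appendix.
\end{proof}

As $\rho$ varies, the rates thus range over all right-computable numbers in $[0,1)$. The second theorem shows how abruptly they can depend on the data.

\begin{theorem}\label{thm:jump}
For every rational $b\in(0,\beta)$ there are an uncomputable number $p^\star\in(0,1)$ and positive replacement models $M_p$, $p\in[0,1]$, that satisfy Assumption~\ref{as:erg} and have the following properties. The states and the rational rewards do not depend on $p$, all actions are optimal, and the transition probabilities are affine in $p$ with rational coefficients. Moreover:
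\begin{enumerate}
\item[(a)] if $p<p^\star$, the scheme terminates finitely, so $\ba=\bu=0$;
\item[(b)] if $p\ge p^\star$, then $\ba=\bu=b$ and \eqref{eq:limit} holds.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in the appendix.
\end{proof}

\begin{corollary}\label{cor:approx}
Fix one of the two rates. Consider algorithms that return a rational number on every rational positive replacement model satisfying Assumption~\ref{as:erg}.
\begin{enumerate}
\item[(a)] If $\epsilon<\beta/2$, no such algorithm is always within $\epsilon$ of the rate.
\item[(b)] If an algorithm always returns an upper bound on the rate, then for every $b<\beta$ it returns at least $b$ on some model where the scheme terminates finitely.
\end{enumerate}
\end{corollary}
\begin{proof}
In (a), choose a rational $b\in(2\epsilon,\beta)$. In (b), we may assume that $b$ is rational and positive. An algorithm that violated either claim would, when run on $M_p$, decide whether a given rational $p$ is below $p^\star$. Then $p^\star$ would be computable.
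\end{proof}

\begin{remark}
The mechanism is as follows. In a replacement model, subtracting the value of the action \emph{replace} cancels the positivity of the transition matrix. The relative values can then follow $z\mapsto(Wz)^+$, where $W$ has entries of both signs, and such a map can run programs. The difficulty is that the rate is a supremum over all initial vectors, most of which encode no valid computation. The program must produce the rate $b$ from one start and must prevent slower decay from every other start.
\end{remark}

\begin{remark}\label{rem:ties}
Ties are necessary for the statements about $\ba$. If the optimal policy is unique, then $G^\star$ is linear and $\ba$ is its spectral radius. The next section shows that ties are not necessary for $\bu$.
\end{remark}

\section{Comparison with the $\epsilon$-Mixing Time}\label{sec:mix}
The $\epsilon$-mixing time of a policy \cite{KS,CQ} is the least horizon from which on its expected average reward is within $\epsilon$ of its long-run average, from every state. In \cite{CQ} it is used to bound $\beta$ from below. It gives no upper bound on the sharp rate beyond $\beta$ itself, even when the optimal policy is unique.

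\begin{theorem}\label{thm:mix}
Take the transition probabilities of Theorem~\ref{thm:char}(c) or Theorem~\ref{thm:jump}, with reward $1$ for \emph{replace} and $0$ for \emph{keep}. The optimal policy is then unique, its chain is stationary after one step, and its $\epsilon$-mixing time is $1$ for every $\epsilon>0$. The uniform rate $\bu$ has the value stated in the respective theorem, and it keeps this value under all sufficiently small changes of the rewards.
\end{theorem}
\begin{proof}
Here $V^\star=1/(1-\alpha)$, and \emph{keep} has gap $1$ in every state. The only optimal policy always replaces. It has constant reward, and all its transition rows equal $\nu$. The gaps are continuous in the rewards, so it remains the only optimal policy after a small perturbation. Thus $G^\star=0$, and $\bu=\omega(G)$ by Proposition~\ref{prop:rates}. The map $G$ does not depend on the rewards, and $\omega(G)$ is the rate of the original model, in which $G^\star=G$.
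\end{proof}

Hence Corollary~\ref{cor:approx} holds for $\bu$ even on models with a unique optimal policy. In these models the slow decay occurs while the error is large compared with the gaps.

\section{Q-Functions and Relative Value Iteration}\label{sec:Q}
Define
\[
T_Q[Q](x,a)=\sum_yP_a(x,y)\big(R_a(x,y)+\alpha\max_{a'}Q(y,a')\big).
\]
The Q-function scheme of \cite{CQ} starts from $Q_0(x,a)=V_0(x)$ and outputs
\[
Q_{k+1}=\frac{T_Q^{k+1}[Q_0]-\alpha T_Q^k[Q_0]}{1-\alpha}.
\]
RVI outputs $h_k=T^k[V_0]-T^k[V_0](y_0)$ as an estimate of $h^\star=V^\star-V^\star(y_0)$.

\begin{theorem}
Under Assumption~\ref{as:erg}, the rates $\ba$ and $\bu$ and the property of finite termination are unchanged if $V_k-V^\star$, $k\ge1$, is replaced by $Q_k-Q^\star$ or by $h_k-h^\star$ in Definition~\ref{def:rates}.
\end{theorem}
\begin{proof}
For RVI, $\|h_k-h^\star\|_\infty\le\|e_k\|_d\le2\|h_k-h^\star\|_\infty$.

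For Q-functions and $k\ge1$, put $q_k=\alpha^{-k}(T_Q^k[Q_0]-Q^\star)$. Then $q_k(x,a)=P_au_{k-1}(x)$. By \eqref{eq:err}, $u_k$ takes values in $[\min q_k,\max q_k]$, so $\delta_k\le\|q_k\|_d\le\delta_{k-1}$. The normalized error
\[
\varepsilon'_{k+1}:=\frac{1-\alpha}{\alpha^{k+1}}\|Q_{k+1}-Q^\star\|_\infty=\|q_{k+1}-q_k\|_\infty
\]
is at most $\varepsilon_k$. In the other direction,
\[
\rho\delta_k\le\|q_k\|_d-\|q_{k+D+1}\|_d\le2\sum_{j=1}^{D+1}\varepsilon'_{k+j}.
\]
Together with \eqref{eq:equiv}, this proves the claim. As in \cite{CQ}, the Q-function scheme is run for $k\ge1$, so its first output is $Q_2$.
\end{proof}

\section{Models with Few States}\label{sec:small}
The replacement models above are large. Allowing many actions reduces the number of states. This section uses the programs, stacks and lemmas of the appendix.

\begin{theorem}\label{thm:small}
Consider positive rational MDPs that satisfy Assumption~\ref{as:erg}, with any finite number of actions and with ties allowed.
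\begin{enumerate}
\item[(a)] For five states, it is undecidable whether the scheme terminates finitely, whether $\ba=0$, and whether $\bu=0$.
\item[(b)] There is such an MDP with twelve states for which $\ba=\bu$ is uncomputable.
\end{enumerate}
\end{theorem}
\begin{proof}
We first show that every rational piecewise linear map $F$ on $\reals^n$ satisfies $G=cF$ for some MDP with $n+1$ states and some rational $c>0$. The device is a common offset, which is also used in \cite{Balaji}.

Each coordinate has the form $F_i=\psi_i-\chi_i$, where $\psi_i$ and $\chi_i$ are maxima of finitely many rational linear forms. This follows by induction on the formula, using
\[
\max\{\psi-\chi,\psi'-\chi'\}=\max\{\psi+\chi',\psi'+\chi\}-(\chi+\chi').
\]
So $\varphi_0=\sum_i\chi_i$ and $\varphi_i=F_i+\varphi_0$ are also such maxima.

Take states $0,\dots,n$ with $y_0=0$, and let $\eta=(1-\rho)/2$. For each form $\sum_yl_yz_y$ in $\varphi_x$, give state $x$ an action with
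\[
P(x,y)=\frac\eta n+cl_y\ \ (y\ge1),\quad P(x,0)=1-\eta-c\sum_yl_y .
\]
Repeat actions to obtain a common action set. Choose $c$ so that always $c|l_y|\le\eta/(2n)$. The MDP is positive and $P(x,0)\ge\rho$, so Assumption~\ref{as:erg} holds. Moreover,
\[
H[u](x)-H[u](0)=c\big(\varphi_x(z)-\varphi_0(z)\big)=cF_x(z).
\]
Set all rewards to zero. Then $\ba=\bu=c\,\omega(F)$, and the scheme terminates finitely if $F^K=0$ for some $K$.

(a) Hooper \cite{Hooper} proved that it is undecidable whether a one-tape Turing machine has an \emph{immortal configuration}, that is, a state and an arbitrary two-way infinite tape from which it never halts. Encode a machine as a program with two stacks, as in \cite{BBKPT}. The first stack holds the state, followed by the cells to the left of the head. The second holds the scanned cell, followed by the cells to its right. For each nonhalting combination of state, scanned symbol and left neighbor, one instruction of weight $1$ pops these three symbols and pushes the three that result from the move. The guards are disjoint rectangles.

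An immortal configuration gives an infinite run. Conversely, an infinite run never reads beyond the part of either stack that consists of tape symbols. Padding these parts with blanks gives an immortal configuration. Lemma~\ref{lem:hom}, with any rational initial point, now effectively gives a map $F$ on $\reals^4$. It has $\omega(F)=1$ if there is an immortal configuration, and $F^K=0$ for some $K$ otherwise.

(b) Take the nine-register program of Lemma~\ref{lem:prog} with $\xi$ uncomputable. Give weight $1/2$ to the instructions with output $1$ and weight $1$ to the others. Lemma~\ref{lem:hom} gives a map $F$ on $\reals^{11}$ with $\omega(F)=2^{-\xi}$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conc}
For rational MDPs under the ergodicity assumption, the sharp rates of the weighted difference scheme are exactly the right-computable numbers in $[0,\beta]$. One can compute upper bounds that decrease to the true rate, but no algorithm can tell in general how far they still have to go. In the worst-case sense of Corollary~\ref{cor:approx}, the elementary bound $\beta$ cannot be improved by any computation on the model.

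Two questions remain open. Our rates refer to given rewards, and we do not know whether the supremum of $\bu$ over all rewards is computable from the transition probabilities. We also do not know whether finite termination is decidable for three or four states.

\appendix
The proofs of Theorems~\ref{thm:char} and~\ref{thm:jump} rest on three lemmas. The first turns a program into a piecewise linear map. The second builds a program whose least output frequency is a prescribed number. The third turns a piecewise linear map into a replacement model.

\medskip\noindent{\bf Programs and piecewise linear maps.}
A \emph{program} has $d$ registers $r\in[0,1]^d$, an initial point $r^\circ\in[0,1]^d$, and a finite nonempty set of instructions. Instruction $j$ has three parts:
\begin{itemize}
\item a \emph{guard} $K_j\subseteq[0,1]^d$, defined by finitely many non-strict linear inequalities;
\item an \emph{update} $f_j$, whose coordinates are maxima of finitely many affine functions, with $f_j(K_j)\subseteq[0,1]^d$;
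\item a \emph{weight} $w_j\in(0,1]$.
\end{itemize}
The guards are pairwise disjoint. A \emph{run} is a sequence with $r_t\in K_{j_t}$ and $r_{t+1}=f_{j_t}(r_t)$. It may start anywhere, and it stops when no guard holds.

\begin{alemma}\label{lem:hom}
From a program one can construct a piecewise linear map $F\ge0$ in the variables $z=(r,h,s)\in\reals^{d+2}$, rational if the program is, with the following properties.
\begin{enumerate}
\item[(a)] Along an infinite run,
$F^k(r_0,1,0)=w_{j_0}\cdots w_{j_{k-1}}(r_k,1,0)$.
\item[(b)] If infinite runs exist, $\omega(F)$ is the supremum over them of $\limsup_k(w_{j_0}\cdots w_{j_{k-1}})^{1/k}$.
\item[(c)] If there is no infinite run, then $F^K=0$ for some $K$.
\item[(d)] If $s<-|h|$, then $F(z)=|s|(r^\circ,1,0)$.
\end{enumerate}
\end{alemma}
\begin{proof}
Write the inequalities of $K_j$, including those of the cube, as $l(r)\le0$. Let $g_j$ be the maximum of $0$ and these functions $l$. The guards are compact and disjoint, so after scaling the inequalities we have $g_j\ge1$ on $K_i$ for all $i\ne j$. Let $C\ge1$ bound all coordinates of all $f_j$ on the cube. Let $\hat f_j(r,h)$ and $\hat g_j(r,h)$ be obtained by multiplying all constant terms by $h$. Define
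\begin{align*}
\Phi(z)&=\max_j\big\{w_j(\hat f_j,h)-C\hat g_j\mathbf 1\big\}\in\reals^{d+1},\\
E(z)&=|s|+\min_j\hat g_j,\\
F(z)&=\min\big\{(\Phi,2E)^+,\,(h-E)^+\mathbf 1\big\}+(-s)^+(r^\circ,1,0).
\end{align*}
The coordinate $s$ records and amplifies any violation of the guards.

If $s<-|h|$, then $E>h$, which gives (d). Since $F\ge0$, every orbit lies in the nonnegative orthant after one step, and there the last term of $F$ vanishes. From now on let $z\ge0$.

Suppose that $E(z)=0<h$. Then $s=0$ and $r/h\in K_j$ for some $j$. The $j$th term of $\Phi$ has coordinates in $[0,h]$, and all other terms are nonpositive. Hence
\begin{equation}\label{eq:exact}
F(z)=w_jh\,\big(f_j(r/h),1,0\big).
\end{equation}
This proves (a).

Next we show by induction on $k$ that
\begin{equation}\label{eq:alarm}
F^{k+1}(z)\ne0\quad\Longrightarrow\quad E(z)<2^{-k}h .
\end{equation}
For $k=0$, note that $E\ge h$ forces $F(z)=0$. For $k\ge1$ we already know that $E<h$. Write $F(z)=(r',h',s')$, so that $h'\le h-E$ and $s'=\min\{2E,h-E\}$. The induction hypothesis gives
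\[
s'\le E(F(z))<2^{1-k}h'\le h-E .
\]
Thus $s'=2E$, and $2E<2^{1-k}h$, as required.

By \eqref{eq:alarm}, a nonnegative orbit that never reaches $0$ has $E=0<h$ at all times. By \eqref{eq:exact}, it is a positive multiple of an orbit in (a). Lemma~\ref{lem:omega} now gives (b).

For (c), suppose that no power of $F$ vanishes. Then for every $k$ there is a $z_k\ge0$ with $F^{k+1}(z_k)\ne0$. By \eqref{eq:alarm} we may scale it so that $h=1$. Then $E(z_k)<1$, so the $z_k$ are bounded and have a limit point $z$ with $h=1$. Apply \eqref{eq:alarm} to $F^t(z_k)$ for fixed $t$ and pass to the limit. This gives $E(F^t(z))=0$ for every $t$. By \eqref{eq:exact} and induction, $h$ stays positive along the orbit of $z$, and this orbit describes an infinite run.
\end{proof}

\medskip\noindent{\bf A program with a prescribed output frequency.}
We store stacks in registers in the usual way \cite{SS}. For the alphabet $\{0,\dots,m-1\}$, let
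\[
\push_\sigma(t)=\frac{t+2\sigma+1}{2m+1}.
\]
The intervals $I_\sigma=\push_\sigma([0,1])$ are disjoint and ordered by $\sigma$. The top symbol of $t$ is $\sigma$ if $t\in I_\sigma$, and popping applies $\push_\sigma^{-1}$ under this guard. The \emph{content} of $t$ is the finite or infinite word obtained by repeated popping. Each infinite word is the content of exactly one number, its \emph{code}. Codes are ordered lexicographically, and eventually constant words have rational codes.

\begin{alemma}\label{lem:prog}
Let $\xi\in(0,1)$ be left-computable. There is a rational program with nine registers, with an output bit attached to each instruction and with the weights left free, such that:
\begin{enumerate}
\item[(a)] in every infinite run, the lower asymptotic frequency of output $1$ is at least $\xi$;
\item[(b)] the run from $r^\circ$ is infinite, and for every $k$ its first $k$ outputs contain at most $k\xi$ ones;
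\item[(c)] if $\xi$ is uncomputable, there is an uncomputable $p^\star\in(0,1)$ such that one register $\Theta$ stays below $p^\star$ in the run from $r^\circ$ and has supremum at least $p^\star$ in every infinite run.
\end{enumerate}
\end{alemma}
\begin{proof}
The registers are a program counter, two work stacks, three binary stacks $B,\Theta,O$, and three stacks $X,Y,Z$.

\emph{Step 1: the generator.}
For a rational $q\in(0,1)$ with reduced denominator $N$, let $c(q)=c_1\cdots c_N$ be the mechanical word \cite{Lothaire} given by
\[
c_n=\lfloor nq\rfloor-\lfloor(n-1)q\rfloor .
\]
Its first $n$ letters contain $\lfloor nq\rfloor$ ones, and it ends with a $1$.

Let $\cM$ be a deterministic machine that runs forever and lists the rationals $q\in(0,\xi)$. For each of them it pushes the word $c(q)0^N$ onto $B$, last letter first, and then \emph{reports} by setting $\Theta\leftarrow\max\{\Theta,B\}$.

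Two stacks simulate a Turing tape. So $\cM$ can be taken to be a finite directed graph with a start node, in which each edge carries one push, one pop of a work stack, or a report. The edges that leave a node either consist of a single edge or pop different symbols from the same work stack. The machine begins by pushing bottom markers on its work stacks and never pops anything below them. Its sequence of edges is therefore independent of the initial register values.

\emph{Step 2: the scheduler.}
A run may start with arbitrary register values, so we must force it to restart $\cM$ and follow it for longer and longer. We use a recursion in the spirit of \cite{Hooper,KO,COT} and a log for undoing steps \cite{Bennett}.

The stacks $X,Y$ have alphabet $\{1,\#\}$. The symbols of $Z$ are the edges of $\cM$ and the line numbers $2$ and $3$. The top of $Z$ determines a node of $\cM$: the endpoint of the edge, or the start node if it is a line number. The operation \textsc{Forward} executes the enabled edge that leaves this node and pushes that edge on $Z$. The operation \textsc{Back} pops an edge from $Z$ and inverts its push or pop. Reports are not undone.

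The code consists of the following procedure and of a copy $\mathrm{Sim}(Y,X)$ in which $X$ and $Y$ are exchanged.
\begin{quote}
$\mathrm{Sim}(X,Y)$:
\begin{enumerate}
\item Push $\#$ on $Y$.
\item While the top of $X$ is $1$: pop $X$; call $\mathrm{Sim}(Y,X)$; push $1$ on $Y$; \textsc{Forward}.
\item While the top of $Y$ is $1$: \textsc{Back}; pop $Y$; call $\mathrm{Sim}(Y,X)$; push $1$ on $X$.
\item Pop $\#$ from $Y$ and return.
\end{enumerate}
\end{quote}
A loop is left when the tested symbol is $\#$. A call pushes its line number on $Z$. A return pops a line number and resumes just after the call in that line of the other copy. If a required symbol is missing, the run stops.

In addition, every elementary step pops a bit from $O$, which is its \emph{output}, and ends by setting
\[
O\leftarrow\max\{O,\Theta\}.
\]
Each elementary step splits into finitely many instructions, whose guards fix the program counter and the top symbols that are read. These guards are disjoint rational boxes, so we have defined a program. Note that $\Theta$ never decreases, and that $O\ge\Theta$ after every instruction.

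\emph{Step 3: the effect of a call.}
Let $|X|\in\{0,1,\dots,\infty\}$ be the number of leading ones in $X$. The \emph{size} of a call to $\mathrm{Sim}(X,Y)$ is the value of $|X|$ when the call is made. Suppose that $O$ always has a top symbol.

If $X$ begins with $1^n\#$, then the call performs the first $n$ edges of $\cM$ and returns with $X,Y,Z,B$ and the work stacks restored. This follows by induction on $n$. Line 2 makes calls of sizes $0,\dots,n-1$, each of which restores these stacks. Its \textsc{Forward} steps therefore follow $\cM$ from the start node. Line 3 undoes them in reverse order, makes calls of sizes $n-1,\dots,0$, and puts the $n$ ones back on $X$.

A call of infinite size stays in line 2 and performs all of $\cM$. If the content of $X$ is just $1^n$, the run stops. So in an infinite run every call of finite size returns and restores the stacks, and every call of size at least $n$ performs the first $n$ edges of $\cM$.

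\emph{Step 4: in every infinite run the sizes of the calls are unbounded.}
Suppose instead that all calls made during an infinite run have size less than $n$. They all return, so we may skip over them. The run starts somewhere in one copy of the procedure. Successive calls in line 2 have sizes that increase by one, and successive calls in line 3 have sizes that decrease by one. Both loops therefore end, and the copy returns. This return matches no call made during the run. Control passes to the other copy, where the same reasoning applies. Hence there are infinitely many unmatched returns.

Suppose that such a return resumes in $\mathrm{Sim}(X,Y)$ with $|Y|=i$. If $i\ge1$, then this copy makes a further call, of size at least $i-1$. Thus $i\le n$. Before this copy returns, line 3 pushes at least $i+1$ ones on $X$, and none of them is removed. This is true whether control resumed in line 2 or in line 3. So the next unmatched return resumes in $\mathrm{Sim}(Y,X)$ with $|X|\ge i+1$. The numbers $i$ therefore increase strictly, which contradicts $i\le n$.

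\emph{Step 5: proof of (a).}
Fix a rational $q\in(0,\xi)$. Let $\theta_q$ be the least number whose content begins with $c(q)=c_1\cdots c_N$. By Steps 3 and 4, every infinite run eventually reports $c(q)0^N$. From then on, $O\ge\Theta\ge\theta_q$.

If $O\ge\push_\sigma(t)$, then the next output is at least $\sigma$. If it equals $\sigma$, then $O\ge t$ after the instruction. It follows that, starting at any late time, the next $N$ outputs are lexicographically at least $c(q)$.

If they equal $c(q)$, they contain $Nq$ ones. If they first differ from it at position $n$, then the first $n$ of them contain $\lfloor nq\rfloor+1>nq$ ones. So a tail of the output splits into blocks of length at most $N$, each with a proportion of ones at least $q$. Letting $q\uparrow\xi$ proves (a).

\emph{Step 6: proof of (b).}
Let $r^\circ$ be at line 1 of $\mathrm{Sim}(X,Y)$, with $X=1^\infty$, $Z=2^\infty$, $B=0^\infty$ and $O=\Theta=c(q_0)0^\infty$ for some rational $q_0\in(0,\xi)$. Set the other registers to zero. The registers $B,\Theta,O$ always hold codes of infinite words. By Step 3 the run is infinite, and $\Theta$ always begins with $c(q)0^N$ for some $q<\xi$.

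Call a time \emph{fresh} if $O=\Theta$ at that time. Time $0$ is fresh. Suppose that $\Theta$ begins with $c(q)0^N$ at a fresh time. Until the next fresh time, $O$ is only popped. That time comes within $N$ steps. Otherwise $O$ would begin with $0^N$ and would be smaller than $\Theta$.

The output is therefore a concatenation of prefixes of words $c(q)$ with $q<\xi$. Such a prefix of length $n$ contains $\lfloor nq\rfloor\le n\xi$ ones, which proves (b).

\emph{Step 7: proof of (c).}
Here $\xi$ is irrational. Let $p^\star$ be the code of the infinite word with letters $\lfloor n\xi\rfloor-\lfloor(n-1)\xi\rfloor$. The intervals $I_0$ and $I_1$ are separated, so approximations of $p^\star$ would reveal these letters, and hence $\xi$. Thus $p^\star$ is uncomputable.

For $q<\xi$, the $n$th partial sum of $c(q)0^N$ is at most $\lfloor n\xi\rfloor$, with strict inequality at $n=2N$. Every number that begins with $c(q)0^N$ is therefore below $p^\star$. So $\Theta<p^\star$ in the run from $r^\circ$.

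As $q\uparrow\xi$, we have $N\to\infty$ and $\lfloor nq\rfloor\to\lfloor n\xi\rfloor$ for each $n$. Hence $\theta_q\to p^\star$, and Step 5 shows that $\sup\Theta\ge p^\star$ in every infinite run.
\end{proof}

\medskip\noindent{\bf From piecewise linear maps to replacement models.}
Every piecewise linear map $F\ge0$ can be written as a \emph{network}
\begin{equation}\label{eq:net}
F=\phi_\ell\circ\dots\circ\phi_1,\qquad \phi_i(z)=(W_iz)^+ .
\end{equation}
To see this, rewrite maxima by $\max\{t,t'\}=t+(t'-t)^+$. Evaluate the formula with one operation per layer, and carry each intermediate value $t$ as the pair $(t^+,(-t)^+)$. The last layer outputs $F^+=F$. The depth and the matrix dimensions depend only on the shape of the formula, and the entries are bounded in terms of its scalars.

\begin{alemma}\label{lem:mdp}
Let $\gamma\in(0,\beta)$ be rational and let $\ell,m\ge1$. There is an integer $L$ with the following property. Suppose that $F:\reals^{d'}\to\reals^{d'}$ has the form \eqref{eq:net}, where each $W_i$ has at most $m$ rows and columns and has entries in $[-m,m]$. Then there are transition probabilities of a positive replacement model that satisfies Assumption~\ref{as:erg}, such that:
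\begin{enumerate}
\item[(a)] on one block $z^{(0)}\in\reals^{d'}$ of the relative values, $G^L$ acts as $\gamma^LF$, whatever the other coordinates are;
\item[(b)] $\omega(G)=\gamma\,\omega(F)^{1/L}$, and some power of $G$ vanishes if some power of $F$ does.
\end{enumerate}
For fixed matrix dimensions, the transition probabilities are affine functions of the entries of the $W_i$, with rational coefficients.
\end{alemma}
\begin{proof}
Choose rationals $\kappa\in(\gamma,\beta)$ and $\eta\in(0,\kappa)$ with
\[
\kappa+\eta<1,\qquad \kappa^D+D\eta\le1-\rho .
\]
For an integer $J\ge2$, put $L=J\ell$ and $c=\kappa(\gamma/\kappa)^J$, so that $c^\ell\kappa^{L-\ell}=\gamma^L$. Since $c$ decays exponentially in $J$, we can fix $J$ with $cm\le\eta/(2Lm)$.

Arrange blocks $z^{(0)},\dots,z^{(L-1)}$ in a cycle, with $z^{(L)}=z^{(0)}$. Let $W$ be the matrix whose only nonzero blocks are
\[
W^{(i,i-1)}=\begin{cases}cW_i,&1\le i\le\ell,\\ \kappa I_{d'},&\ell<i\le L.\end{cases}
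\]
Its dimension $n$ is at most $Lm$. Each row either has all entries of modulus at most $\eta/(2n)$, or has a single nonzero entry $\kappa$.

Take states $0,\dots,n$ with $y_0=0$. Put $\nu(0)=1-\eta$ and $\nu(y)=\eta/n$ for $y\ge1$. In state $0$, the action \emph{keep} also uses $\nu$. For $x,y\ge1$ it uses
\[
P(x,y)=\nu(y)+W_{xy},\qquad P(x,0)=\nu(0)-\sum_{y\ge1}W_{xy}.
\]
The row sums of $W$ are at most $\kappa$, so all these probabilities are positive. Under any decision rules,
\[
\Pr(x_{t+1}\ne0)\le\eta+\kappa\Pr(x_t\ne0).
\]
Hence $\Pr(x_D\ne0)\le\kappa^D+D\eta\le1-\rho$, which is Assumption~\ref{as:erg}.

With $z_y=u(y)-u(0)$, we have $H[u](0)=\nu u$ and $H[u](x)=\nu u+(Wz)_x^+$ for $x\ge1$. Thus
\[
G(z)=(Wz)^+ .
\]
The contents of the $L$ blocks travel around the cycle without interacting. By homogeneity, a full turn that starts in block $0$ applies $c^\ell\kappa^{L-\ell}F=\gamma^LF$. This proves (a). The content of any other block reaches block $0$ in fewer than $L$ steps, and a partial turn increases norms by at most a constant factor. This proves (b).
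\end{proof}

\medskip\noindent{\bf Proof of Theorem~\ref{thm:char}(b) and (c).}
For $b=0$, let every action lead to $y_0$. For $b=\beta$, take one action, an absorbing state $y_0$, and a cycle of $D$ further states, one edge of which is diverted to $y_0$ with probability $\rho$. Then $G^D=(1-\rho)I$. In both cases Assumption~\ref{as:erg} holds, and Proposition~\ref{prop:rates} gives the claim.

Now let $0<b<\beta$. Choose rationals $\gamma\in(b,\beta)$ and $\lambda\in(0,b/\gamma)$, and define $\xi\in(0,1)$ by
\[
b=\gamma\lambda^\xi .
\]
A rational $q$ is below $\xi$ exactly when $\gamma\lambda^q>b$. Since $b$ is right-computable, $\xi$ is left-computable.

Take the program of Lemma~\ref{lem:prog}. Give weight $w\in(0,1]$ to the instructions with output $1$ and weight $1$ to the others. By Lemmas~\ref{lem:hom} and~\ref{lem:prog}, the resulting map $F$ has $\omega(F)=w^\xi$. The number $w$ occurs in the formula for $F$ only as a scalar in $(0,1]$. The bounds $\ell$ and $m$ for its network can therefore be chosen independently of $w$. Obtain $L$ from Lemma~\ref{lem:mdp}, and only then set $w=\lambda^L$. The replacement model has rational transition probabilities, and
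\[
\omega(G)=\gamma\,(\lambda^{L\xi})^{1/L}=b .
\]

It remains to choose the rewards. Let $\bar x$ be the state that carries the coordinate $s$ of block $0$, and put
\begin{equation}\label{eq:reward}
R_a(x,y)=\mathbf 1\{x=\bar x\}+\alpha\mathbf 1\{y\ne\bar x\}.
\end{equation}
This equals $U(x)-\alpha U(y)$ for $U(x)=\mathbf 1\{x=\bar x\}+\alpha/(1-\alpha)$. Hence $V^\star=U$, all actions are optimal, and $G^\star=G$. By Proposition~\ref{prop:rates}, $\ba=\bu=b$.

Finally, let $\|V_0\|_d<1/2$. Block $0$ of the relative values of $e_0=V_0-U$ has $s<-1/2$ and $|h|<1/2$. By Lemma~\ref{lem:hom}(d), one application of $F$ turns this block into $|s|(r^\circ,1,0)$. All gaps vanish, so $u_k=H^k[e_0]$. Lemmas~\ref{lem:hom}(a), \ref{lem:prog}(b) and~\ref{lem:mdp}(a) now give, for $k\ge1$,
\[
\delta_{kL}\ge|s|\,\gamma^{kL}w^{(k-1)\xi}\ge\tfrac12b^{kL}.
\]
Since $\delta_k$ is nonincreasing, $\delta_k\ge\frac12b^{k+L}$ for all $k$. The model is positive, so it also satisfies Assumption~\ref{as:erg} with $D=1$ and some $\rho'>0$. Then \eqref{eq:equiv} gives $\varepsilon_{k+1}\ge\rho'\delta_k/2$. Together with $\ba=b$, this proves \eqref{eq:limit}. \hfill$\square$

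\medskip\noindent{\bf Proof of Theorem~\ref{thm:jump}.}
Let $\xi\in(0,1)$ be left-computable and not computable. Take the program and the number $p^\star$ of Lemma~\ref{lem:prog}. Set all weights to $1$, and add the inequality $\Theta\le p$ to every guard. By Lemma~\ref{lem:prog}(c), there is no infinite run if $p<p^\star$, and the run from $r^\circ$ is infinite if $p\ge p^\star$. By Lemma~\ref{lem:hom}, some power of $F$ vanishes in the first case, and $\omega(F)=1$ in the second.

In the formula for $F$, the new inequality only replaces each $\hat g_j$ by $\max\{\hat g_j,(\Theta-ph)^+\}$. Compute $(\Theta-ph)^+$ in the first layer of the network. Then one entry of $W_1$ equals $-p$, and nothing else depends on $p$.

Let $M_p$ be the model given by Lemma~\ref{lem:mdp} with $\gamma=b$ and with the rewards \eqref{eq:reward}. Its transition probabilities are affine in $p$, and all its actions are optimal.

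If $p<p^\star$, then $G^K=0$ for some $K$. So $\delta_K=0$ for every $V_0$, and the scheme terminates finitely by \eqref{eq:equiv}. If $p\ge p^\star$, then $\ba=\bu=\omega(G)=b$. The last paragraph of the previous proof, with $w=1$, gives \eqref{eq:limit}. \hfill$\square$

\end{document}
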